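# Quiet Exploration and the Sample Complexity of Lifelong Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that reuses knowledge across tasks must keep checking whether the current task is new. Brunskill and Li (2015) studied an adversary that picks $T$ tasks, each of $H$ steps, from $C$ unknown Markov decision processes (MDPs). They bounded the overhead of these checks, in sample complexity, by $\tilde O(CH\sqrt T)$. We show that the overhead can be bounded independently of $H$ and, up to logarithms, of $T$. Our algorithm looks for new MDPs while remaining $\epsilon$-optimal in familiar ones. The bound contains a factor $(1+1/\epsilon)^{O(D)}$, where $D$ is the diameter, and we prove that a factor of this form is necessary. When that factor is large, the same algorithm attains the optimal square-root overhead. We also determine the minimax regret of the underlying online coupon-collector problem, including its leading constant.

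## 1 Introduction

Lifelong reinforcement learning (RL) aims to solve later tasks faster by using earlier ones. Its main risk is negative transfer. A new task may look familiar wherever a stored policy goes, and yet offer much more reward elsewhere. The agent must therefore keep visiting states that it believes to be useless.

We work in the model of Brunskill and Li (2015). The $C$ MDPs share $S$ states and $A$ actions, have diameter at most $D$, and differ pairwise by more than $\Gamma$ at some state–action pair. Their Theorem 4 bounds the number of steps that are not $\epsilon$-optimal, called mistakes, by

$$\tilde O\big(CDT/\Gamma^2+CH\sqrt T\big).\tag{1}$$

Their proof also carries a one-time cost for learning each MDP to accuracy $\epsilon$. The first term of (1) pays for recognizing known MDPs, and the second for discovering new ones. The second term comes from a reduction to their online coupon-collector problem (OCCP), where regret $\sqrt T$ is unavoidable.

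We make three contributions. First, we determine the minimax regret of OCCP. Second, we show that lifelong RL escapes the OCCP lower bound. Let $\gamma$ be the discount factor and $h=1/(1-\gamma)$. We replace $CH\sqrt T$ by

$$\min\Big\{TH_1,\ \sqrt{CTHH_1},\ C\Lambda\Big\},\qquad H_1=\frac{SAD}{\Gamma^2}\le H,\qquad \Lambda=\frac{SA(D+h)}{\Gamma^2}\Big(1+\frac{96}{\epsilon}\Big)^{2D+1}.\tag{2}$$

The last entry of the minimum involves neither $H$ nor $T$. Third, we prove a lower bound with the same three regimes for all lifelong RL algorithms.

**Related Work.** Brunskill and Li (2013) treat randomly drawn tasks. Nguyen and Mehta (2023) study regret with adversarial tasks. Their algorithm spends order $H_1$ steps on clustering in every task, and their clustering lower bound applies to a class of cluster-then-learn algorithms. Lattimore, Hutter and Sunehag (2013), Chen et al. (2022) and Mutti and Tamar (2024) assume that the candidate environments are known. Our pairwise elimination step is the standard one from that literature.

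Azizi et al. (2022) analyze essentially the OCCP game in bandit meta-learning and obtain $C\sqrt{2abT}$, in the notation of Section 2. Our probing rate grows with the square root of the number of discoveries. This idea comes from apple tasting (Helmbold, Littlestone and Long 2000) and also appears in switching bandits (Auer, Gajane and Ortner 2019). What Section 2 adds is the sharp constant and its lower bound.

Cohen, Catt and Hutter (2019) use rare random bursts of exploration to obtain asymptotic optimality. We instead control the value at every step inside a burst, so that bursts can continue at a constant rate.

## 2 The Online Coupon-Collector Problem

### Formulation

In each of $T$ rounds, an adaptive adversary presents a coupon of one of $C$ types. Without seeing the type, the learner probes or skips. A probe discovers the type. The losses $\rho_0<\rho_1\le\rho_2<\rho_3$ are as follows.

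| | discovered type | new type |
|---|---|---|
| skip | $\rho_0$ | $\rho_3$ |
| probe | $\rho_1$ | $\rho_2$ |

If $C^*$ types occur, the regret $R$ is the total loss minus $\rho_2C^*+\rho_0(T-C^*)$. Put $a=\rho_1-\rho_0$ and $b=\rho_3-\rho_0$.

### Adaptive Forced-Exploration Strategy

Probe in round 1. In round $t\ge2$, having discovered $k_t$ types, probe with probability

$$\eta_t=\min\big\{1,\sqrt{bk_t/(at)}\big\}.\tag{3}$$

This rule uses neither $C$ nor $T$. It is analyzed in Appendix A.

**Theorem 1.** *The strategy satisfies $\mathbb E R\le\mathbb E[2\sqrt{C^*}+1]\sqrt{abT}$. With probability at least $1-\delta$, it satisfies $R=O\big(\min\{aT,\sqrt{abC^*T}\}\ln(2C^*/\delta)\big)$.*

### Lower Bounds

**Theorem 2.** *For every algorithm, even one that knows $C$ and $T$, some adversary forces $\mathbb ER\ge(2\sqrt C-2)\sqrt{abT}-3bC$.*

The proof is in Appendix B. Thus the minimax regret is $(2+o(1))\sqrt{abCT}$ as $C\to\infty$ and $aT/(bC)\to\infty$.

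## 3 Application to PAC-MDP Lifelong RL

### Preliminaries

We write $x$ for a state–action pair and $s_x$ for its state. Playing $x$ produces an *outcome*: a next state with law $P_x$, and a reward in $[0,1]$ with mean $R_x$. Let $\theta_M(x)=(P_x,R_x)\in\mathbb R^{S+1}$ denote these parameters in MDP $M$. Let $N\le S$ be a known bound on the support size of every $P_x$.

Before task $t$, an adversary who has seen the past picks a start state and an MDP $M_t$ from a fixed unknown set of at most $C$ MDPs. The agent then acts for $H$ steps.

We use the sample complexity of exploration (Kakade 2003). Within a task, the algorithm is a randomized nonstationary policy. Its value at a step is its expected discounted return if it kept acting in $M_t$ forever, given all earlier observations and coin tosses. The *gap* of the step is the optimal value of the current state minus this value. A *mistake* is a step whose gap exceeds $\epsilon\in(0,h]$. With $\Delta(x)=V^*(s_x)-Q^*(x)$, telescoping shows that the gap at step $u$ equals

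$$\mathbb E_u\sum_{j\ge0}\gamma^j\Delta(x_{u+j}).\tag{4}$$

### Cross-task Exploration without Mistakes

Let $\delta_0=\delta\epsilon/(10hT(T+SA))$, and let $\iota$ be a sufficiently large constant multiple of $\ln(SADh/(\Gamma\delta_0))$. From here on, $\tilde O$ hides only powers of $\iota$, which does not depend on $H$. Set

$$L=2D+1,\qquad \alpha=\epsilon/8,\qquad m=\lceil576\iota/\Gamma^2\rceil,$$

$$\tau=L\lceil4(2m+8\iota)\rceil,\qquad \lambda=(2L+\lceil h\rceil)\big\lceil8(2m+8\iota)(1+96/\epsilon)^L\big\rceil.$$

Then $SA\tau=\tilde O(H_1)$ and $SA\lambda=\tilde O(\Lambda)$.

The agent keeps one *record* for each discovered MDP. Two procedures, given in Appendix C, build it.

- **Discover** produces estimates $\hat\theta(x)$ and, for each state, a *route*: a policy that tries to reach that state within $2D$ steps.
- **Refine** produces an estimate $\hat Q$ of $Q^*$, with state values $\hat V$ and greedy policy $\pi$. It may span several tasks. When it ends, the record is *finished*, and we set $\hat\Delta(x)=\hat V(s_x)-\hat Q(x)+1/2$.

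An *attempt* at $x$ follows the route to $s_x$ and plays $x$ on arrival. It lasts at most $L$ steps. A *test* of a record at $x$ passes if it collects $m$ outcomes of $x$, and the estimate of $\theta(x)$ from the first $m$ lies within $\ell_2$ distance $\Gamma/4$ of $\hat\theta(x)$. Otherwise it fails. We use two kinds of tests.

A *direct test* makes $\tau/L$ attempts. An *audit* runs a direct test at every pair.

A *quiet test* lasts $\lambda$ steps and alternates between resting and attempting. It begins at rest.

- In a rest step, the agent follows $\pi$. It then starts an attempt with probability $1-\gamma$.
- When the attempt prescribes a pair $x'$, the agent plays it with probability $\alpha/(\alpha+\hat\Delta(x'))$. Otherwise it abandons the attempt and takes a rest step.
- When an attempt or the test ends, the agent returns to rest.

**Algorithm 1.** Set $a=SA\tau$, $b=H$, $J=\min\{SA,\lfloor H/(4\lambda)\rfloor\}$ and $z=0$. In task $t$, with $k=k_t$ records, proceed as follows.

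1. If $k=0$, go to line 4. Otherwise toss a coin with heads probability (3).
2. Make every record a candidate. While two candidates $i\ne j$ remain, run a direct test of $i$ at a pair maximizing $\|\hat\theta_i(x)-\hat\theta_j(x)\|_2$. Discard $j$ if it passes and $i$ if it fails.
3. Check the surviving record.
   - (a) If it is unfinished, audit it.
   - (b) Otherwise, if the coin shows heads and either $J=0$ or $z\tau<k\lambda$, increase $z$ by one and audit it.
   - (c) Otherwise, run quiet tests at $J$ distinct pairs chosen uniformly at random.

   Go to line 4 as soon as one of these tests fails. If none fails, go to line 5.
4. Run Discover to create a new record.
5. If the current record is unfinished, start or resume Refine. To resume, first repeat routes until reaching the state where it was paused. Once the record is finished, follow its policy $\pi$.

**Remark.** Making attempts rare is not enough, since an agent committed to a detour makes mistakes along it. In a quiet test the agent is never committed: at every step it may still turn back. Quiet tests do lose reward, but only within the tolerance $\epsilon$. They therefore act as slow probes that cost no mistakes, an option that OCCP lacks.

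### Sample-Complexity Analysis

We assume the following.

1. For a known $\Gamma\in(0,1]$, any two distinct MDPs satisfy $\|\theta_M(x)-\theta_{M'}(x)\|_2>\Gamma$ at some $x$.
2. For a known integer $D\ge1$, each state of each MDP can be reached from any other in at most $D$ expected steps.
3. $H\ge c_0\iota\,SAD(\Gamma^{-2}+ND)$ for a large absolute constant $c_0$.

The first two assumptions are those of Brunskill and Li (2015). The third is weaker than the length of order $SADN\max\{\Gamma^{-2},D^2\}$ required by their Lemmas 5 and 6, up to logarithms. (Their list of assumptions prints this length without the leading factor $D$.)

**Theorem 3.** *With probability at least $1-\delta$, the number of mistakes of Algorithm 1 over all $T$ tasks is*

$$\tilde O\left(\frac{CDT}{\Gamma^2}+\min\Big\{TH_1,\sqrt{CTHH_1},C\Lambda\Big\}+CZ\right),$$

*where $H_1$ and $\Lambda$ are given in (2), and $Z=SAD(\Gamma^{-2}+ND+Nh^2+h^2/\epsilon^2)$. The algorithm does not need to know $C$.*

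The middle term is smaller than the term $CH\sqrt T$ of (1) by a factor of at least $\sqrt{CH/H_1}$. The term $CZ$ is the one-time learning cost left implicit in (1). Theorem 7 shows that such a term cannot be omitted.

In particular, however long the tasks are, the number of mistakes is

$$\tilde O\big(CDT/\Gamma^2+C\Lambda+CZ\big).$$

This is polynomial for bounded $D$, which includes multi-armed bandits. It is also polynomial when $\epsilon=\Omega(D)$. For example, $\epsilon\ge300D$ gives $\Lambda\le3SA(D+h)/\Gamma^2$. Since values range over $[0,h]$, this covers every fixed relative accuracy $\epsilon/h$ once $h/D$ is large enough.

The proof, in Appendix C, rests on three lemmas. The first describes the records.

**Lemma 4.** *Each of the following holds with probability at least $1-\delta_0$.*

*(i) Discover takes $O(\iota SAD(\Gamma^{-2}+ND))$ steps. Its estimates satisfy $\|\hat\theta(x)-\theta(x)\|_2\le\Gamma/8$. Each route succeeds from every state with probability at least $1/4$.*

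*(ii) Given such routes, Refine takes $\tilde O(SADh^2(N+\epsilon^{-2}))$ steps. Both $\|\hat Q-Q^*\|_\infty$ and $\|V^*-V^\pi\|_\infty$ are at most $\min\{\epsilon,1\}/8$.*

Call a record *accurate* if its completed parts have these properties. The next two lemmas show that tests are reliable and that quiet tests cause no mistakes.

**Lemma 5.** *Consider a direct or quiet test of an accurate record at $x$. With probability at least $1-\delta_0$, it passes if the record belongs to $M_t$, and it fails if $\|\theta_{M_t}(x)-\hat\theta(x)\|_2>\Gamma/2$.*

**Lemma 6.** *Suppose line 3(c) is entered with an accurate record of $M_t$. With probability at least $1-2hSA\delta_0/\epsilon$, no mistake occurs in the rest of the task.*

### Lower Bounds

**Theorem 7.** *There is an absolute constant $c>0$ with the following property. Suppose that*

$$A\ge3,\quad \Gamma\le\tfrac14,\quad \frac{\ln(SA)}c\le D\le\min\{S,h\},\quad \epsilon\le\frac{c\,\Gamma D}{\ln D},\quad 2\le C\le\min\{SA,T\},\quad H\ge\max\{H_1,h\}.$$

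*For every algorithm there is a fixed task sequence on which, with probability at least $1/7$, the number of mistakes is*

$$\Omega\left(\frac{CDT}{\Gamma^2}+\min\Big\{TH_1,\sqrt{CTHH_1},C\Lambda'\Big\}+\min\Big\{TH,\frac{CSADh^2}{\epsilon^2}\Big\}\right),\qquad \Lambda'=\frac{SAh}{\Gamma^2}\Big(1+\frac\Gamma\epsilon\Big)^{cD}.$$

*The sequence uses at most $C$ MDPs. They have at most $S$ states, have $N=2$, and satisfy Assumptions 1 and 2. If the algorithm tosses coins only at the start of each task, $\Lambda'$ may be replaced by $\infty$.*

The proof is in Appendix D. In this range, Theorems 3 and 7 agree up to logarithms, with two qualifications.

- The quantities $\Lambda$ and $\Lambda'$ differ. Both equal $SAh\Gamma^{-2}(1+1/\epsilon)^{\Theta(D)}$ when $\Gamma$ is constant or $\epsilon\le\Gamma^2$, but the constants in the exponents are different.
- The one-time terms, capped at the trivial bound $TH$, agree when $\epsilon^2\le1/N$.

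The last sentence of Theorem 7 shows that randomizing within a task is necessary for removing $H$.

## 4 Conclusions

The cost of discovering new tasks has three regimes. It first grows linearly in $T$, then as $\sqrt T$, and finally stops growing at a level independent of the task length. Depending on the parameters, the middle regime may be absent. We leave open the constant in the exponent of the final level, and the exact dependence on $\Gamma$ when $\Gamma$ is small and $\epsilon>\Gamma^2$.

## References

- Auer, P.; Gajane, P.; and Ortner, R. 2019. Adaptively tracking the best bandit arm with an unknown number of distribution changes. COLT.
- Azar, M. G.; Munos, R.; and Kappen, H. J. 2013. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91.
- Azizi, M.; Duong, T.; Abbasi-Yadkori, Y.; György, A.; Vernade, C.; and Ghavamzadeh, M. 2022. Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.
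- Brunskill, E., and Li, L. 2013. Sample complexity of multi-task reinforcement learning. UAI.
- Brunskill, E., and Li, L. 2015. The online coupon-collector problem and its application to lifelong reinforcement learning. arXiv:1506.03379.
- Chen, X.; Hu, J.; Jin, C.; Li, L.; and Wang, L. 2022. Understanding domain randomization for sim-to-real transfer. ICLR.
- Cohen, M. K.; Catt, E.; and Hutter, M. 2019. A strongly asymptotically optimal agent in general environments. IJCAI.
- Garivier, A., and Moulines, E. 2011. On upper-confidence bound policies for switching bandit problems. ALT.
- Guo, Z., and Brunskill, E. 2015. Concurrent PAC RL. AAAI.
- Helmbold, D. P.; Littlestone, N.; and Long, P. M. 2000. Apple tasting. *Information and Computation* 161.
- Jaksch, T.; Ortner, R.; and Auer, P. 2010. Near-optimal regret bounds for reinforcement learning. *JMLR* 11.
- Kakade, S. 2003. *On the Sample Complexity of Reinforcement Learning*. PhD thesis, University College London.
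- Lattimore, T.; Hutter, M.; and Sunehag, P. 2013. The sample-complexity of general reinforcement learning. arXiv:1308.4828.
- Ménard, P., et al. 2021. Fast active learning for pure exploration in reinforcement learning. ICML.
- Mutti, M., and Tamar, A. 2024. Test-time regret minimization in meta reinforcement learning. arXiv:2406.02282.
- Nguyen, Q., and Mehta, N. A. 2023. Adversarial online multi-task reinforcement learning. arXiv:2301.04268.
- Zurek, M., and Chen, Y. 2024. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. NeurIPS.

## A Proof for Theorem 1

Charge a *cost* $a$ for probing a discovered type and $b$ for skipping a new one. Then

$$R=\text{total cost}-(\rho_2-\rho_0)(C^*-k_{T+1})\le\text{total cost}.\tag{5}$$

**Expected regret.** Let $c_k=2+\sum_{1\le j<k}j^{-1/2}$, so that $2\sqrt k\le c_k\le2\sqrt k+1$. Define $\Phi(t,k)=c_k\sqrt{abt}$. Round 1 costs nothing. Consider a round $t\ge2$ with $k_t=k$.

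If the type is discovered, the expected cost is
$$a\eta_t\le\sqrt{abk/t}\le\Phi(t,k)-\Phi(t-1,k).$$
If it is new, the cost is zero when $\eta_t=1$. Otherwise it is at most
$$b=\eta_t\big(\Phi(t,k+1)-\Phi(t,k)\big).$$
In both cases the expected cost is at most the expectation of $\Phi(t,k_{t+1})-\Phi(t-1,k_t)$. Summing over rounds proves the first bound.

**High-probability regret.** This follows from (5) and the next lemma, which we reuse later.

**Lemma 8.** *Let $a\le b$. Suppose that $k_t$, and whether round $t$ is new, are determined before the round's coin is tossed with heads probability (3). For $k\ge1$, let $X_k$ count the new rounds with $k_t=k$ before the first such round with heads. Let $\bar k=\max\{1,\max_tk_t\}$. With probability at least $1-\delta$,*
$$a\cdot\#\mathrm{heads}+b\sum_kX_k=O\big(\min\{aT,\sqrt{ab\bar kT}\}\ln(2\bar k/\delta)\big).$$

*Proof.* Write $G=\min\{aT,\sqrt{ab\bar kT}\}\ge a$. The process $\exp(\#\mathrm{heads}-2\sum\eta_t)$ is a supermartingale. Hence $\#\mathrm{heads}\le2\sum\eta_t+\ln(2/\delta)$ with probability at least $1-\delta/2$. Also $a\sum\eta_t\le2G$.

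If $k\ge aT/b$, then $X_k=0$. Otherwise each relevant coin shows heads with probability at least $\sqrt{bk/(aT)}$. So $X_k\le\sqrt{aT/(bk)}\ln(2k(k+1)/\delta)$, except with probability $\delta/(2k(k+1))$. Finally, the sum of $\sqrt{abT/k}$ over $k\le\min\{\bar k,aT/b\}$ is at most $2G$. ∎

## B Proof for Theorem 2

First compute costs as if type 1 were discovered from the start. Define
$$\Psi(n,j)=\sqrt{abn}\sum_{i=1}^ji^{-1/2}-3bj.$$
We show by induction on $n$ that, with $n$ rounds left and $j$ undiscovered types, the adversary can force expected cost at least $\Psi(n,j)$.

If $j=0$, there is nothing to prove. If $j\ge1$ and $a(n-1)\le bj$, then $an\le2bj$, so $\Psi(n,j)\le(2\sqrt2-3)bj<0$. In both cases the adversary presents type 1.

Otherwise let $p_0=\sqrt{bj/(a(n-1))}<1$. Then $\Psi(n,j)-\Psi(n-1,j)\le ap_0$. Let $p$ be the learner's probing probability given the history.

If $p\ge p_0$, present type 1, at expected cost at least $ap_0$. If $p<p_0$, present the least undiscovered type. Since $\Psi(n-1,j)-\Psi(n-1,j-1)=b/p_0-3b$, the expected total is at least
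$$\Psi(n-1,j)+b(1-p/p_0)+2bp.$$
The sum of the last two terms is affine in $p$. It equals $b$ at $p=0$ and $2bp_0$ at $p=p_0$, and both values are at least $ap_0$. This completes the induction.

Treating type 1 as discovered overcharges by at most $a$. At most two types occur without being discovered. So (5) gives $\mathbb ER\ge\Psi(T,C-1)-3b$. The theorem follows from $\sum_{i<C}i^{-1/2}\ge2\sqrt C-2$. ∎

## C Proofs for the Lifelong Sample Complexity

For each call of a procedure and each pair, regard the outcomes as drawn in advance, independently. Each of the following standard bounds fails with probability $O(e^{-\iota})$. The first three concern estimates from the first $n$ outcomes.

- **(F1)** $\|\hat\theta(x)-\theta(x)\|_2\le3\sqrt{\iota/n}$. The mean error is at most $\sqrt{2/n}$, and McDiarmid's inequality applies.
- **(F2)** $\mathrm{KL}(\hat P_x\|P_x)\le2N\iota/n$ when $\ln(n+1)\le\iota$, by the method of types.
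- **(F3)** If $n\ge h^2\iota$, then $|\hat R_x-R_x|+|(\hat P_x-P_x)V^*|\le3\sqrt{(1+\sigma_x^2)\iota/n}$, where $\sigma_x^2=\mathrm{Var}_{P_x}(V^*)$. This follows from the inequalities of Hoeffding and Bernstein.
- **(F4)** If each trial succeeds with conditional probability at least $p$, then $\lceil(2k+8\iota)/p\rceil$ trials contain at least $k$ successes, by the Chernoff bound.

The sample sizes used in (F1)–(F3) are polynomial in $S,A,D,h,1/\Gamma,1/\epsilon$ and $\iota$. Our choice of $\iota$ therefore makes the union bounds within one call cost at most $\delta_0$.

We also use two facts about $V^*$:

$$\max V^*-\min V^*\le B:=\min\{D,h\},\qquad P_xV^*-V^*(s_x)\le1.\tag{6}$$

For the first, travel from $s$ to $s'$ and then act optimally. This gives $V^*(s)\ge(1-D/h)V^*(s')\ge V^*(s')-D$. The second follows from $V^*(s_x)\ge\gamma P_xV^*$.

### C.1 Proof of Lemma 4

**(i) Discover.** This is a variant of PAC-Explore (Guo and Brunskill 2015). Call a pair known once it has $m_0=\max\{m,\lceil128ND\iota\rceil\}$ outcomes, and estimate it from those outcomes. Work in episodes that end after $L$ steps or when an unknown pair is played. In each episode, use the policy that maximizes the estimated probability of playing an unknown pair.

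By (F2), known pairs have divergence at most $1/(64D)$. Consider any event determined by at most $2D$ transitions from known pairs. By the chain rule and Pinsker's inequality, its estimated probability under any policy is within $1/8$ of the truth.

By Markov's inequality, some policy plays an unknown pair within the episode with probability at least $1/2$. The chosen policy therefore does so with probability at least $1/4$. By (F4), all pairs are known after $O(SAm_0)$ episodes. To apply (F4), count an episode as successful also when an estimate in use violates (F2).

Choose each route to maximize the estimated probability of arrival within $2D$ steps. The same comparison gives success probability at least $1/4$. The bound on $\hat\theta$ is (F1).

**(ii) Refine.** We combine inverse-count rewards, as in Ménard et al. (2021), with a total-variance bound, as in Azar, Munos and Kappen (2013) and Zurek and Chen (2024).

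First use attempts to collect $m_1=\lceil256Nh^2\iota\rceil$ outcomes of every pair. From then on, (F2) gives $\|\hat P_x-P_x\|_1\le1/(8h)$.

Let $n(x)$ be the number of stored outcomes of $x$. For a stationary policy $\mu$ and a start state $s$, let $w_s^\mu(x)$ be the expected discounted number of visits to $x$. Define
$$U=\max_{s,\mu}\sum_xw_s^\mu(x)/n(x).$$
Perform $r$ rounds, with $r$ chosen below. In each round, find the maximizing $(s,\mu)$ in the empirical model and travel to $s$ by repeating its route. Then follow $\mu$ for $\lceil2h\rceil$ steps and store their outcomes. At the end, output the optimal $\hat Q$ of the empirical model and its greedy policy $\pi$.

*Bounding $U$.* By the simulation lemma, each estimated objective is within $U/8$ of its true value. So the chosen $(s,\mu)$ has true objective at least $3U/4$. Steps after the first $\lceil2h\rceil$ contribute at most $e^{-2}U$.

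Let $Y\le1$ be the sum of $1/n(x)$ over the round's stored steps, with counts frozen at the start of the round. Its conditional mean is thus at least $U/2$. Since $y\le2\ln(1+y)$ on $[0,1]$, the sum of $Y$ over all rounds is at most $2\sum_x\ln n(x)\le2SA\iota$.

For $Y\in[0,1]$ we have $\mathbb Ee^{-Y}\le e^{-\mathbb EY/2}$. Hence the conditional means sum to at most $2(\sum Y+\iota)$, except with probability $e^{-\iota}$. As $U$ never increases, its final value is at most $12SA\iota/r$.

*Bounding the variance.* Put $f=\max V^*-V^*\in[0,B]$. By (6),
$$\sigma_x^2\le P_xf^2-f(s_x)^2+2f(s_x)\big(f(s_x)-P_xf\big)\le P_xf^2-f(s_x)^2+2B.$$
Summation by parts gives $\sum_xw_s^\mu(x)(P_xf^2-f(s_x)^2)\le B^2$. Therefore $\sum_xw_s^\mu(x)(1+\sigma_x^2)\le4Bh$. Let $\phi(x)$ be the error on the left of (F3). By Cauchy–Schwarz, for all $s$ and $\mu$,
$$\sum_xw_s^\mu(x)\phi(x)\le\psi:=6\sqrt{Bh\iota U}.$$
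In particular, $\phi(x)\le\psi$ for every $x$.

*Bounding the planning error.* Let $E=\|\hat V-V^*\|_\infty$. Then $|\hat Q(x)-R_x-\gamma P_x\hat V|\le\phi(x)+E/(8h)$. For every $\mu$,
$$V^\mu(s)-\hat V(s)=\sum_xw_s^\mu(x)\big(R_x+\gamma P_x\hat V-\hat V(s_x)\big).$$
Taking $\mu=\pi$ gives $|V^\pi-\hat V|\le\psi+E/8$. Taking $\mu$ optimal gives $V^*-\hat V\le\psi+E/8$. Since $V^\pi\le V^*$, it follows that $E\le8\psi/7$. Hence $V^*-V^\pi\le3\psi$ and $|\hat Q-Q^*|\le\phi+E\le3\psi$.

Some $r=O(SABh\iota^2/\min\{\epsilon,1\}^2)$ thus gives the required accuracy. By (F4), the number of steps is $O(DSAm_1+(D+h)r)$. The claim follows from $(D+h)B\le2Dh$. ∎

### C.2 Proof of Lemma 5

By (F1), an estimate from $m$ outcomes is within $\Gamma/8$ of $\theta_{M_t}(x)$. This proves the claim about failing. It remains to show that $m$ outcomes are collected when the record belongs to $M_t$. For a direct test, this is (F4).

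For a quiet test, first consider an attempt that is never abandoned. It plays $x$ with probability at least $1/4$. Let $\Sigma$ be the sum of $\hat\Delta$ along it. Accuracy gives $\Delta\le\hat\Delta\le\Delta+1$. Moreover, $\Delta(x')\le V^*(s_{x'})-P_{x'}V^*+1$. Optional stopping and (6) give
$$\mathbb E\Sigma\le D+2L\le3L,\qquad\text{so}\qquad\mathbb E[\Sigma\mid x\text{ is played}]\le12L.$$

Given its path $x_1,x_2,\dots$, the attempt survives all abandonment coins with probability
$$\prod_j\Big(1+\frac{\hat\Delta(x_j)}\alpha\Big)^{-1}\ge\Big(1+\frac\Sigma{L\alpha}\Big)^{-L},$$
by the AM–GM inequality. The right side is convex and decreasing in $\Sigma$. By Jensen's inequality, an attempt in a quiet test plays $x$ with probability at least $\frac14(1+96/\epsilon)^{-L}$.

Split the test into blocks of $2L+\lceil h\rceil$ steps. In each block, a running attempt ends within $L$ steps. A fresh one then starts within $\lceil h\rceil$ rest steps with probability at least $1/2$. So each block yields an outcome of $x$ with conditional probability at least $\frac18(1+96/\epsilon)^{-L}$. Now apply (F4). ∎

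### C.3 Proof of Lemma 6

Consider first an agent that ignores failed tests and follows $\pi$ forever after the last test. Let $g=V^*-V^\pi\in[0,\alpha]$. Define a potential $\Xi$, equal to $g(s)+2\alpha$ when resting at $s$ and to $4\alpha$ during an attempt. We claim that

$$\mathbb E_u[\Delta(x_u)+\gamma\Xi_{u+1}]\le\Xi_u.\tag{7}$$

For a rest step, use $g(s)=\Delta(s,\pi(s))+\gamma\mathbb Eg(s')$. The left side of (7) is at most
$$g(s)+2\alpha\gamma(2-\gamma)\le g(s)+2\alpha=\Xi_u.$$
This is at most $3\alpha$.

During an attempt, the prescribed pair $x'$ is played with probability $p\le\alpha/(\alpha+\Delta(x'))$. Otherwise a rest step is taken. The left side of (7) is at most
$$p(\Delta(x')+4\alpha)+3\alpha(1-p)=3\alpha+p(\Delta(x')+\alpha)\le4\alpha.$$
Forced returns to rest only lower $\Xi$, so (7) holds at every step. Iterating it and using (4) shows that every gap is at most $4\alpha=\epsilon/2$.

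The real agent behaves identically until a test fails. Let $q_u$ be the conditional probability, at step $u$, that one of the task's quiet tests fails. The real gap is at most $\epsilon/2+hq_u$. By Lemma 5, the martingale $q_u$ starts at no more than $SA\delta_0$. By Ville's inequality, it ever exceeds $\epsilon/(2h)$ with probability at most $2hSA\delta_0/\epsilon$. ∎

### C.4 Proof of Theorem 3

If $C\tau>H/4$, the trivial bound $TH$ suffices. Assume therefore that $C\tau\le H/4$.

Apply Lemmas 4–6 to each call, conditionally on the past, until the first violation. There are at most $T(T+SA)$ tests and at most $T$ calls of each other kind. Refine, with its pauses removed, is an uninterrupted run in one MDP. By (F4), returning to a paused state takes $O(D\iota)$ steps. We also apply Lemma 8 with confidence $\delta_0$, calling a task new if its MDP has no record. Together with the bound used in (d) below, all these statements hold with probability at least $1-\delta$. We work on this event.

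By induction, records are accurate and belong to distinct MDPs. Indeed, in line 2 the two estimates differ by more than $3\Gamma/4$. By Lemma 5, a record of $M_t$ then survives line 2 and passes line 3. If $M_t$ has no record, it differs from the survivor's estimate by more than $7\Gamma/8$ at some pair. Any test at that pair fails. In particular, Refine never receives data from the wrong MDP.

Lines 2 and 3 take at most $H/4$ steps each. So does Discover, or the return to a paused state. Thus Refine has at least $H/4$ steps available whenever it runs. We count mistakes in four groups.

**(a) Recognition.** Line 2 takes at most $C\tau T=\tilde O(CDT/\Gamma^2)$ steps in total.

**(b) Building records.** Each record accounts for at most one failed audit and one call of Discover. Among the tasks that refine it, all but the last spend at least a quarter of their steps in Refine. The last adds at most an audit, a return trip and the remainder of Refine. Following $\pi$ afterwards causes no mistakes. The total is $\tilde O(CZ)$.

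**(c) Tasks with a finished record.** By Lemma 6, further mistakes occur only in audits. They number at most $za\le a\cdot\#\mathrm{heads}$. If $J\ge1$, line 3(b) also ensures $za\le C\,SA\lambda+a$.

**(d) New tasks that enter line 3(c).** Call these tasks *misses*. We count all their steps from line 3 until Discover starts or the task ends. We claim that, if $J\ge1$, the misses with a given number $k$ of records cost $\tilde O(SA\lambda)$.

If $J=SA$, the first such miss reaches Discover within $SA\lambda$ steps. If $1\le J<SA$, then $H\le8J\lambda$. Each miss selects a pair that exposes it with conditional probability at least $J/(SA)$, and $k$ then increases. Except with probability $e^{-\iota}$, there are thus at most $1+\iota SA/J$ such misses. This proves the claim.

It remains to combine (c) and (d). Let $G=\min\{aT,\sqrt{aHCT}\}$.

Suppose that $J\ge1$. The bounds above give $\tilde O(C\,SA\lambda)$. For a second bound, let $k^*$ be the largest $k$ at which the condition $z\tau<k\lambda$ prevented an audit, or zero if it never did. Then $k^*SA\lambda\le za\le a\cdot\#\mathrm{heads}$. So misses with $k\le k^*$ cost $\tilde O(a\cdot\#\mathrm{heads})$. For $k>k^*$, heads on a new task always creates a record, so these misses cost at most $H\sum_kX_k$. By Lemma 8, the total is $\tilde O(G)$.

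Suppose that $J=0$. Lemma 8 gives $\tilde O(G)$ directly. Since $H<4\lambda$, we also have
$$G\le\sqrt{(C\tau T)(SAH)}\le C\tau T+4SA\lambda.$$

In both cases, (c) and (d) cost $\tilde O(C\tau T+\min\{G,C\,SA\lambda\})$. Substituting $a=\tilde O(H_1)$ and $SA\lambda=\tilde O(\Lambda)$ proves the theorem. ∎

## D Proof for Theorem 7

Hiding a good action in a tree is standard (Jaksch, Ortner and Auer 2010). So is placing a change in a period with little exploration (Garivier and Moulines 2011). The main new step is Lemma 10, which limits how much an agent can explore without mistakes. Throughout, $c$ is sufficiently small.

### D.1 Construction

Let $n$ be the largest even integer with $n\le D/13$. Then $n$ exceeds any required constant, and
$$n\ge D/15,\qquad n\ge\log_2(SA),\qquad\gamma^{3n}\ge1/2.$$

Choose $d$ with $S/8<2^d\le S/4$. Form a tree from a path of $n-d$ edges followed by a complete binary tree of depth $d$. Every task starts at the root. The $K=2^dA\ge SA/8$ pairs at the leaves are called *arms*.

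Pulling an arm pays $1/2$ and enters one of two chains of $n$ states, both leading back to the root. Steps pay 1 on the good chain and 0 on the other. In $M_0$, every arm enters the good chain with probability $1/2$. In $M_j$, this probability is raised to $1/2+\beta$ for arm $j$. In this appendix, subscripts of $M$ always refer to arms. A pull of $j$ thus gains $\beta w$ in discounted reward, where $w=\sum_{i=1}^n\gamma^i\ge n/2$.

We use two families, which differ at the internal nodes.

- **Family I.** Here $\beta=\Gamma$. Two actions move forward to the children, or to the only child, and pay $1/2-\Gamma/4$. The other actions *quit*: they return to the root and pay $1/2$.
- **Family II.** Here $\beta=400\epsilon/h\le1/4$. All actions move forward, and each child can be chosen. The reward at depth $i$ is bit $i$ of a fixed *tag* in $\{0,1\}^n$.

There are at most $3n+S/2\le S$ states. Under any policy, the root is reached within $2n$ steps. Each chain is entered with probability at least $1/4$ per pull, so the diameter is at most $5(2n+1)\le D$. Members of Family I are separated by $\sqrt2\,\Gamma$. Members of Family II with different tags are separated by 1.

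### D.2 Technical Lemmas

Fix the algorithm, a family and, if needed, a tag. The same histories are possible in every $M_j$. For a given history, we can therefore ask whether the next step is a mistake in each $M_j$.

**Lemma 9.** *Each step is a mistake in all but at most one of $M_1,\dots,M_K$.*

*Proof.* Let $r=1$ in Family I and $r=\lceil h/(2n+1)\rceil\le h/n$ in Family II. Consider the first $r$ pulls after the next visit to the root, counting the current state as a visit. Let $f_j$ be the number of these that pull $j$, divided by $r$. We claim that $\mathbb E_jf_j\ge7/8$ at any step that is not a mistake in $M_j$.

In Family I, subtract $1/2$ from all rewards and let $v$ be the optimal value of the root. One cycle through arm $j$ earns $\gamma^n\Gamma w-\Gamma w/(4\gamma)\ge n\Gamma/8$. Hence $(1-\gamma^{2n+1})v\ge n\Gamma/8$. Starting at the root, condition on the actions up to and including the first pull. The value is then at most $v$. It is at most $\gamma^{2n+1}v$ if that pull is not $j$ or never occurs. The current gap is therefore at least $(n\Gamma/16)(1-\mathbb E_jf_j)$, and the claim follows from $\epsilon\le n\Gamma/128$.

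In Family II, the times of the pulls do not depend on the actions. The $r$ pulls occur within $3n+h$ steps, so their discount factors are at least $1/8$. The gap is at least
$$\frac{\beta wr}8(1-\mathbb E_jf_j)\ge\frac{\beta h}{48}(1-\mathbb E_jf_j),$$
and the claim follows again.

At most $r$ pull outcomes are seen before $f_j$ is determined. So its laws under $M_j$ and $M_0$ are within total variation $\Gamma\le1/4$ in Family I. In Family II they are within $\sqrt{3\beta^2r/2}\le1/4$, by Pinsker's inequality and $\mathrm{KL}(\mathrm{Ber}(\frac12)\|\mathrm{Ber}(\frac12+\beta))\le3\beta^2$. Thus $\mathbb E_0f_j>1/2$. Since $\sum_jf_j\le1$, this holds for at most one $j$. ∎

A *window* consists of $W$ consecutive steps beginning at the start of a task. Fix all earlier tasks, and let $\mathbb P_j$ be the law when every task meeting the window is $M_j$. Let $E_j$ be the event that fewer than $W/2$ steps of the window are mistakes in $M_j$. By Lemma 9, the events $E_1,\dots,E_K$ are disjoint.

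Stop the window at any stopping time. Let $F$ be the event that it runs to its end, and let $\nu$ be the $\mathbb P_0$-expected number of pulls before the stop. The divergence between the stopped laws $\mathbb P_0$ and $\mathbb P_j$ is at most $3\beta^2$ times the expected number of these pulls that use $j$. Apply Pinsker's inequality to $F\setminus E_j$ and average over a set $\mathcal I$ of arms. This gives

$$\max_{j\in\mathcal I}\mathbb P_j(E_j^c)\ge\mathbb P_0(F)-\frac1{|\mathcal I|}-\sqrt{\frac{3\beta^2\nu}{2|\mathcal I|}}.\tag{8}$$

Now set
$$y=\frac{8\epsilon}\Gamma,\qquad q=\Big(1+\frac1y\Big)^{-n/2},\qquad b_0=\Big\lfloor\frac{nK}{1000\Gamma^2}\Big\rfloor,\qquad W_{\max}=\frac{b_0h}{6n^2q}.$$
The assumption on $\epsilon$ gives $1+y\le n/(4\ln n)$. Hence $y<n/2$ and $q\le n^{-2}$. Also $1\le b_0\le H$ and $b_0=\Omega(H_1)$. Finally, $W_{\max}\ge b_0hq^{-1/2}/(6n)=\Omega(\Lambda')$, because $1+1/y\ge(1+\Gamma/\epsilon)^{1/8}$.

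**Lemma 10.** *In Family I, stop the window just before its $(b_0+1)$-th mistake in $M_0$, if there is one. If $W\le W_{\max}$, then $\nu\le6b_0/n$. If the algorithm tosses coins only at the start of each task, this holds for every $W$.*

*Proof.* Work in $M_0$. All tree nodes have optimal value $h/2$, so each forward move has $\Delta=\Gamma/4$.

Each visit to the root starts a *descent*, which ends with a quit or at a leaf. Let $Y$ be the conditional expected number of forward moves left in the current descent, continuing the task if necessary. By (4), the gap is at least $\Gamma Y/8$. So $Y\le y$ at every step that is not a mistake.

Let $G_i$ count the descent's steps at depths $i,\dots,n-1$ that are not mistakes. We claim that, conditionally on any history at depth $i$,
$$\mathbb E\big[\mathbf 1\{\text{leaf reached}\}(1+1/y)^{G_i}\big]\le1+Y.$$
This is clear for $i=n$. If it holds at depth $i+1$, then at depth $i$,

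$$\mathbb E\big[\mathbf 1\{\text{leaf reached}\}(1+1/y)^{G_{i+1}}\big]\le\mathbb E\big[\mathbf 1\{\text{forward}\}(1+Y_{\rm next})\big]=Y.\tag{9}$$

The additional factor $1+1/y$ appears only when $Y\le y$, and then $(1+1/y)Y\le1+Y$. This proves the claim.

Call a descent *quiet* if it reaches a leaf with $G_1\ge n/2$. By (9) at the root, a descent is quiet with conditional probability at most $qY$. Any other descent that reaches a leaf contains at least $n/2$ mistakes. Therefore
$$\nu\le2b_0/n+q\,\mathbb E[\text{forward moves in descents begun before the stop}].$$

To bound this expectation, cut each task's part of the window into segments of $\lceil h/2\rceil$ steps, the last possibly shorter. Since $H\ge h$, there are at most $3W/h+1$ segments. The forward moves fall into three groups.

- At most $b_0$ are mistakes before the stop.
- At most $n$ per task occur after the stop or after the end of the task.
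- The others occur at or after the first non-mistake of a segment. By (4) at that step, their expected number is at most $y$ per segment, since the discount factors within a segment are at least $1/2$.

Hence
$$\nu\le2b_0/n+q\big(b_0+2n(3W/h+1)\big)\le6b_0/n.$$

If coins are tossed only at the start of a task, each descent is determined by the history before it. A descent that reaches a leaf then has $Y=n-i$ at depth $i$. Since $y<n/2$, it is not quiet, and so $\nu\le2b_0/n$. ∎

### D.3 Completing the Proof

We prove the three terms separately, which suffices because the largest is at least a third of their sum. For each term, split the tasks into epochs and fix the epochs one after another. Suppose each epoch can be chosen to cause at least $\ell$ mistakes with probability at least $1/4$. By Markov's inequality, with probability at least $1/7$, at least an eighth of the epochs do so. Leftover tasks repeat an MDP already used. Put $T'=\lfloor T/C\rfloor$.

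An unstopped window contains at most $(W-1)/n$ pulls. Suppose that $|\mathcal I|\ge2$ and $W\le\lceil n|\mathcal I|/(24\beta^2)\rceil$. By (8), some $j\in\mathcal I$ then causes at least $W/2$ mistakes with probability at least $1/4$. This gives the first and third terms.

**(a) Recognition.** Use Family I and a fixed set $\mathcal I$ of $\min\{C,K\}$ arms. Let each task be an epoch, with $W=\lceil n|\mathcal I|/(24\Gamma^2)\rceil\le H$. The total is $\Omega(CDT/\Gamma^2)$.

**(b) One-time learning.** Use Family II and $C$ epochs of $T'$ tasks, each epoch with its own tag. Take all $K$ arms and $W=\min\{T'H,\lceil nK/(24\beta^2)\rceil\}$. The total is $\Omega(\min\{TH,CSADh^2/\epsilon^2\})$.

**(c) Discovery.** Use Family I and $C-1$ epochs of $T'$ tasks. Let
$$W=\Big\lfloor\min\big\{T'b_0,\sqrt{T'Hb_0},W_{\max}\big\}\Big\rfloor,$$
so that $1\le W\le T'H$. Split an epoch into $I=\lfloor T'/\lceil W/H\rceil\rfloor$ blocks of $\lceil W/H\rceil$ tasks, each beginning with a window. Then $I\ge\frac14\min\{T',T'H/W\}$, and so $Ib_0\ge W/4$.

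Tentatively fill the epoch with $M_0$. There are two cases.

Suppose every window has more than $b_0$ mistakes with probability above $1/2$. Then, with probability at least $1/3$, at least a quarter of the windows do. This gives at least $W/16$ mistakes, and we keep $M_0$.

Otherwise some window, stopped as in Lemma 10, has $\mathbb P_0(F)\ge1/2$. That lemma gives $\nu\le0.006K/\Gamma^2$. By (8) with all $K\ge8$ arms, some $j$ has $\mathbb P_j(E_j^c)\ge\frac12-\frac18-\frac18=\frac14$. Replace that block by $M_j$. This gives at least $W/2$ mistakes with probability at least $1/4$.

The whole sequence uses $M_0$ and at most $C-1$ other MDPs. The total is
$$\Omega(CW)=\Omega\Big(\min\big\{TH_1,\sqrt{CTHH_1},C\Lambda'\big\}\Big).$$
If the algorithm tosses coins only at the start of each task, Lemma 10 lets us omit $W_{\max}$, and with it $C\Lambda'$. ∎
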